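\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mr}{mr_+}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}

\title{How Many Endogenous States Can Hidden Shocks Replace?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A macroeconomic state-space model attributes persistence partly to endogenous states and partly to mutually independent exogenous states. This paper finds the smallest number of endogenous states that can reproduce a given VARMA process when any number of unobserved exogenous states is allowed. With AR(1) exogenous states, it is the minimum rank in an explicit system of linear matrix inequalities. For a VAR(1) with distinct real roots, it is exactly the number of common factors in a classical factor analysis of the precision matrix of the VAR's modes. With ARMA exogenous states and a nonsingular spectrum, it is the codimension of the largest time-reversible subspace of the observables. A sharp threshold follows. In a generic model with $n$ endogenous states, $m\ge1$ exogenous states, $p$ controls and a disturbance in each equation, no endogenous state can be replaced if $n\le(m+1)(m+2p)/2$. Above this bound, replacement is possible on an open set of parameters.
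\end{abstract}

\begin{quote}
\itshape ``If you hit a wooden rocking-horse with a club, the movement of the horse will be very different to that of the club.''

\normalfont\hfill -- Knut Wicksell, as quoted by Frisch (1933)
\end{quote}

\noindent\textbf{JEL}: C32; C38; C52; E32\\
\textbf{Keywords}: DSGE, State Variable, Observational Equivalence, Factor Analysis, Reversibility

\tableofcontents

\section{Introduction}

A log-linear DSGE model has two devices for generating persistence. Endogenous states, such as capital or habits, carry the past forward through the economy. Exogenous states, such as technology, are persistent by assumption. The distinction goes back to the propagation and impulse problems of Frisch (1933), and many disputes turn on it. Rudebusch (2002), for example, argues that apparent interest rate smoothing reflects persistent shocks.

Hall-Hoffarth (2022) proposes to let the data make this distinction. His algorithm sorts observed series into exogenous states, endogenous states and controls by means of conditional independence tests. In US data it finds four endogenous states, including consumption and inflation. He notes that the likelihood tends to favour exogenous states, and he breaks ties in the opposite direction. Throughout, every state of every candidate model is assumed to be observed.

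A sceptic need not accept this assumption. She may add as many unobserved exogenous states as she likes, subject only to the usual requirement that they be mutually independent. How many endogenous states can she then dispense with? For a single series and ARMA shocks the answer is all of them, since she can declare the series itself to be a shock. For several series the question does not seem to have been posed. This paper answers it with three results.

First, Theorem \ref{first} gives the exact minimum for every VARMA process when exogenous states are AR(1), and constructs a model that attains it. For a VAR(1) with distinct real roots, the problem turns out to be the minimum rank problem of Frisch (1934), applied to a precision matrix. Thus Frisch's question about propagation reduces to his apparently unrelated question about errors in variables.

Second, Theorem \ref{arma} gives the exact minimum when exogenous states may follow any ARMA process and the spectrum is nonsingular. In that case the only evidence of propagation that survives is time irreversibility.

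Third, Theorem \ref{generic} determines exactly the dimensions in which the model that Hall-Hoffarth estimates is generically safe from the sceptic. The threshold is quadratic in the number of exogenous states, and it is the same for both kinds of shock. Outside this range the loss can be almost total: there are models with arbitrarily many endogenous states that are equivalent to a model with one.

Section \ref{lit} reviews the background. Section \ref{method} states the two formulas, and Section \ref{results} applies them. Section \ref{concl} concludes. The theorems are proved in the appendices.

\section{Literature Review}\label{lit}

\subsection{DSGE Models}

\subsubsection{Preliminaries}

Throughout, $w_t\in\R^k$ is a stationary, mean-zero Gaussian process with rational spectral density, which may be singular. Its autocovariances are $\Gamma_h=\mathbb{E}[w_{t+h}w_t']$, and $f(\omega)=\sum_h\Gamma_he^{-ih\omega}$. A prime denotes transposition without conjugation, and $\preceq$ is the semidefinite order. A matrix is \emph{stable} if its spectral radius is less than one.

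\begin{definition}[Representation]
A \textbf{representation} of $w$ with $n$ endogenous states is a stationary system
\begin{equation}\label{rep}
w_t=Ax_{t-1}+Bz_t,\qquad x_t=Cx_{t-1}+Dz_t,\qquad x_t\in\R^n,
\end{equation}
that generates the law of $w$. Here $C$ is stable, and $z$ consists of finitely many mutually independent Gaussian ARMA processes. The representation is \textbf{first-order} if $z_t=Ez_{t-1}+\epsilon_t$, with $E$ stable and diagonal and $\epsilon$ white noise with positive definite diagonal covariance.
\end{definition}

The model of Hall-Hoffarth (2022) is a first-order representation in which $x_t$ and $z_t$ are among the components of $w_t$. In a general representation either may be hidden.

\begin{definition}[Propagation numbers]
The least $n$ among first-order representations of $w$ is $\nu_1(w)$. The least $n$ among all representations is $\nu_\infty(w)$.
\end{definition}

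The innovation form of $w$ is a first-order representation with $E=0$, so $\nu_\infty\le\nu_1<\infty$.

\subsubsection{Identification}

The difficulty of separating partial adjustment from serially correlated disturbances is classical (Griliches, 1967). Cogley and Nason (1995) find that real business cycle models owe their dynamics mostly to their shocks. Chari, Kehoe and McGrattan (2009) question the shocks in larger models. Pagan and Robinson (2022) study problems of interpretation when shocks outnumber observables.

The formal identification results of Komunjer and Ng (2011) and Koci\k{e}cki and Kolasa (2018) compare parameter values within a given model, using similarity transformations between minimal state-space systems. Closest to the present question are Reicher (2013) and Beaudry et al.\ (2022). The former shows that identification fails when the driving process is an unrestricted VAR. The latter show that independence of the driving processes can identify impulse responses. I keep independence, but compare models of all dimensions. The best rival may have more states in total than the original, so it cannot in general be found by a similarity transformation.

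\subsection{Factor Analysis}\label{fa}

\begin{definition}[Frisch rank]
For $S\succeq0$, let $\mr(S)=\min\{\rank(S-\Psi):\Psi\text{ diagonal},\ 0\preceq\Psi\preceq S\}$.
\end{definition}

This is the least number of common factors in an exact factor model for $S$. I use three known facts about $k\times k$ matrices, in Corollary \ref{conseq} only.
\begin{itemize}
\item[(F1)] If $S\succ0$, then $\mr(S)=k-1$ if and only if $S^{-1}$ can be made entrywise positive by changing the signs of some rows and the corresponding columns (Reiers\o l, 1941; Ning et al., 2015, Theorem 2 of the arXiv version).
\item[(F2)] For almost every $S\succ0$, $\mr(S)\ge(2k+1-\sqrt{8k+1})/2$ (Ledermann, 1937; Shapiro, 1982).
\item[(F3)] Computing $\mr$ is NP-hard (Tun\c{c}el, Vavasis and Xu, 2022, Theorem 3.10).
\end{itemize}

\subsection{Realisation and Reversibility}

Since the spectral density is rational, we can write
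\begin{equation}\label{real}
\Gamma_h=HF^hG\qquad(h\ge0),
\end{equation}
with $F$ of least possible size $N\times N$. Then $F$ is stable and $[G,FG,\dots,F^{N-1}G]$ has rank $N$. Describing Markov models of $w$ by matrix inequalities is the subject of stochastic realisation theory (Lindquist and Picci, 2015). Appendix \ref{appA} uses this viewpoint, together with the compression of a contraction to a semi-invariant subspace (Sarason, 1965). It also uses the lemma of Douglas (1966): if $XX'\preceq YY'$, then $X=YK$ for some $K$ with $\|K\|\le1$.

\begin{definition}[Reversible subspace]
A subspace $U\subseteq\R^k$ is \textbf{reversible} if $u'\Gamma_hv=v'\Gamma_hu$ for all $u,v\in U$ and all $h$. Equivalently, $u'f(\omega)v$ is always real. The largest dimension of a reversible subspace is $\alpha(w)$.
\end{definition}

The series $u'w_t$, $u\in U$, then have the same joint law forwards and backwards in time. See Weiss (1975) for reversibility, and Bhandari (2026) for its recent use in measuring direction in multivariate series. That mixtures of independent sources have real cross-spectra is used in neuroscience by Nolte et al.\ (2004). This observation is the easy half of Theorem \ref{arma}. There is also an analogy with circuit synthesis, where one counts the non-reciprocal elements needed to build a given network (Anderson and Vongpanitlerd, 1973). I know of no formula for $\nu_1$ or $\nu_\infty$ in any of these literatures.

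\section{Methodology}\label{method}

\subsection{First-Order Exogenous States}

\begin{theorem}\label{first}
Let $(H,F,G)$ be as in \eqref{real}. Then $\nu_1(w)$ is the minimum of $\rank(\Pi-\Psi)$ over real symmetric $N\times N$ matrices satisfying
\begin{equation}\label{lmi}
\Pi G=H',\qquad F'\Pi F\preceq\Pi,\qquad 0\preceq\Psi\preceq\Pi,\qquad\Psi F=F'\Psi.
\end{equation}
The minimum is attained by a representation with at most $N+\nu_1(w)$ exogenous states.

Moreover, suppose that a sequence of first-order systems with at most $n$ endogenous states has autocovariances converging to those of $w$ at each lag. Then $\nu_1(w)\le n$.
\end{theorem}

The proof is in Appendix \ref{appA}. Its starting point is that one-step forecasting is a contraction on the span of the current states, and is symmetric on the span of the exogenous ones. The first two constraints in \eqref{lmi} record the contraction, and the last two record its symmetric part. The main step is the converse, that every solution of \eqref{lmi} comes from a model.

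The theorem shows that more than $2N$ exogenous states never help. Nor does it help to approximate the data with ever more of them.

For a VAR(1) the first constraint determines $\Pi$. If the roots are real and distinct, a linear change of variables makes the transition matrix diagonal. I call the new variables the \emph{modes}. Each is an AR(1) process, but they are in general correlated.

\begin{corollary}\label{var}
Let $w_t=Fw_{t-1}+e_t$ be a stable VAR(1) with $\Gamma_0\succ0$. Then
\[
\nu_1(w)=\min\{\rank(\Gamma_0^{-1}-\Psi):\ 0\preceq\Psi\preceq\Gamma_0^{-1},\ \Psi F=F'\Psi\}.
\]
If $F$ has distinct real eigenvalues and $\Gamma$ is the covariance matrix of the modes, then
\[
\nu_1(w)=\mr(\Gamma^{-1}).
\]
\end{corollary}

\begin{proof}
The triple $(I,F,\Gamma_0)$ is minimal, and $\Pi\Gamma_0=I$. An invertible change of variables preserves $\nu_1$. A matrix commutes with a diagonal matrix with distinct entries exactly when it is diagonal.
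\end{proof}

In this factor analysis the common factors correspond to endogenous states. Each nonzero unique variance corresponds to an exogenous state whose persistence is that of the mode.

\subsection{ARMA Exogenous States}

\begin{theorem}\label{arma}
We always have $\nu_\infty(w)\ge k-\alpha(w)$. If $f(\omega)\succ0$ for every $\omega$, then
\[
\nu_\infty(w)=k-\alpha(w),
\]
and the minimum is attained with $C=0$.
\end{theorem}

The proof is in Appendix \ref{appB}. The lower bound uses only that the exogenous states are stationary and mutually uncorrelated at all leads and lags. The last assertion shows that ARMA shocks can absorb all the persistence of the endogenous states, even when they cannot reduce their number.

\section{Results}\label{results}

\subsection{Vector Autoregressions}

\begin{corollary}\label{conseq}
Consider stable VAR(1) processes in $k$ variables, with $\Gamma_0\succ0$ and distinct real roots.
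\begin{enumerate}
\item[(a)] We have $\nu_1\le k-1$. Equality holds exactly when the modes can be signed so that all their correlations are positive.
\item[(b)] Almost every such process has $\nu_1\ge(2k+1-\sqrt{8k+1})/2$.
\item[(c)] Computing $\nu_1$ is NP-hard.
\end{enumerate}
\end{corollary}

\begin{proof}
For the inequality in (a), subtract from $\Gamma^{-1}$ its least eigenvalue times the identity. The rest of (a) and (b) follows from Corollary \ref{var}, (F1) and (F2).

For (c), take a rational $S\succ0$. Put $\Gamma_0=S^{-1}$ and $F=\varepsilon\diag(1,\dots,k)$. A small rational $\varepsilon>0$ of polynomial size makes $\Gamma_0-F\Gamma_0F\succ0$, which defines a VAR with $\nu_1=\mr(S)$. Singular instances of (F3) reduce to this case. Indeed, $\Psi$ must vanish on the union $\mathcal I$ of the supports of the null vectors of $S$. Hence $\mr(S)$ is $\rank S_{\mathcal{II}}$ plus the Frisch rank of the generalised Schur complement of $S_{\mathcal{II}}$, and this complement is positive definite.
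\end{proof}

So hidden AR(1) shocks can generically remove at most about $\sqrt{2k}$ of the $k$ states of such a VAR.

\subsection{Models without Disturbances}

For the exact solution of a DSGE model, the answer depends on the kind of shock allowed.

\begin{proposition}\label{exact}
Let $w$ have a first-order representation with $n$ endogenous and $m$ exogenous states. Suppose that $(x_{t-1},z_t)$ has nonsingular covariance and is a linear function of $w_t$. Let $w^\sigma$ be $w$ plus independent white measurement error with covariance $\sigma^2I$.
\begin{enumerate}
\item[(a)] We have $\nu_1(w^\sigma)=n$ for all sufficiently small $\sigma\ge0$.
\item[(b)] If $m=1$, then $\nu_\infty(w^\sigma)=\lceil n/2\rceil$ for every $\sigma>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Measurement errors are exogenous states, so $\nu_1(w^\sigma)\le n$. The components of $w_t$ span a space of dimension $n+m$, and their innovations span one of dimension at most $m$. In a first-order rival with $r$ endogenous states, a subspace of dimension at least $n+m-r$ consists of combinations of the rival's current exogenous states. No nonzero combination of these is perfectly predictable. Thus $n+m-r\le m$, and $\nu_1(w)=n$. The last part of Theorem \ref{first} extends this to small $\sigma$.

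(b) Let $L$ be the lag operator. The combinations $u'w_t$ are exactly the series $q(L)z_t/\det(I-CL)$ with $\deg q\le n$. The map $u\mapsto q$ has a kernel of dimension $k-n-1$. White noise does not affect reversibility. A subspace is therefore reversible exactly when all ratios of nonzero polynomials in its image are invariant under $L\mapsto1/L$, that is, are rational functions of $s=L+1/L$.

If $q_1,\dots,q_d$ is a basis of such an image, then $(q_1:\dots:q_d)=(P_1(s):\dots:P_d(s))$ for linearly independent polynomials $P_i$ with no common root. Their largest degree $e$ is at least $d-1$. The polynomials $L^eP_i(L+1/L)$ have no common root and have largest degree $2e$. So $n\ge2e\ge2(d-1)$. The polynomials $L^es^j$, $0\le j\le e=\lfloor n/2\rfloor$, attain the resulting bound on $d$. Hence $\alpha=(k-n-1)+\lfloor n/2\rfloor+1$, and Theorem \ref{arma} applies.
\end{proof}

\subsection{Models with Disturbances}

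Real data satisfy no exact linear relations, and the likelihood in Hall-Hoffarth (2022, Section 3.3) gives each equation its own residual variance. The model that is estimated is therefore
\begin{equation}\label{dist}
y_t=Ax_{t-1}+Bz_t+e^y_t,\qquad x_t=Cx_{t-1}+Dz_t+e^x_t,\qquad z_t=Ez_{t-1}+\epsilon_t .
\end{equation}
Here $w_t=(y_t,x_t,z_t)\in\R^p\times\R^n\times\R^m$, so $k=p+n+m$. The matrices $C$ and $E$ are stable, and $E$ is diagonal. The white noises $e^y,e^x,\epsilon$ are independent, with positive definite diagonal covariances $\Sigma_y,\Sigma_x,\Sigma$. Counting $e^y$ and $e^x$ as exogenous states shows that $\nu_\infty\le\nu_1\le n$. ``Almost every'' refers to Lebesgue measure on the free entries of these matrices.

\begin{theorem}\label{generic}
Let $m,n\ge1$ and $p\ge0$. Let $d^*$ be the largest integer $d$ with
\[
\frac{d(d+1)}2\le n+m+\frac{p(p+1)}2 .
\]
\begin{enumerate}
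\item[(a)] Almost every model \eqref{dist} has $\nu_1\ge\nu_\infty\ge\min(n,k-d^*)$.
\item[(b)] On a nonempty open set of models, $\nu_\infty\le\nu_1\le\min(n,k-d^*)$.
\item[(c)] Suppose that $m\ge2$ and $n<m(m-1)/2+mp$. For almost every model, all representations with $n$ endogenous states have the same column space of loadings on the lagged state. In all the first-order ones, the state transition matrix is similar to $C$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{appC}. Since $k-d^*\ge n$ exactly when $d^*\le m+p$, we obtain the threshold.

\begin{corollary}\label{threshold}
Almost every model \eqref{dist} has $\nu_1=n$ if and only if
\[
n\le\frac{(m+1)(m+2p)}2 .
\]
The same holds for $\nu_\infty$.
\end{corollary}

Each additional control thus protects $m+1$ further endogenous states. The specification that Hall-Hoffarth selects for the US has $n=4$, $m=3$ and several controls, so its dimensions satisfy both Corollary \ref{threshold} and Theorem \ref{generic}(c). If that specification is correct and its parameters are generic, no collection of hidden independent shocks can reduce its four endogenous states to three. Hidden AR(1) shocks cannot even change their four roots without adding a fifth.

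\subsection{An Extreme Example}

Let $k\ge2$. Choose distinct nonzero $\lambda_1,\dots,\lambda_k\in(-1,1)$ with $\sum_i\lambda_i^2/(1-\lambda_i^2)<1$. Put $F=\diag(\lambda)$ and $\Gamma_0^{-1}=I+\mathbf{1}\mathbf{1}'$. Then
\[
\Gamma_0^{-1}-F\Gamma_0^{-1}F=(I-F^2-\lambda\lambda')+\mathbf{1}\mathbf{1}'\succ0 .
\]
Equivalently $\Gamma_0-F\Gamma_0F\succ0$, so these matrices define a nonsingular VAR(1). Corollary \ref{var} gives $\nu_1=1$.

After a change of variables this process has the form \eqref{dist}, with $m=1$, $p=0$ and $n=k-1$. To see this, take $z=w_1$, and let $\beta_i$ be the regression coefficient of the $i$th innovation on the first. The variables $w_i-(\beta_i\lambda_1/\lambda_i)z$, $i\ge2$, satisfy the middle equation of \eqref{dist}. A further linear transformation makes their disturbances uncorrelated.

No model of the form \eqref{dist} does better. There can be no controls, because $F$ is invertible. Observed exogenous states must be uncorrelated modes, and every pair of modes is correlated. Thus $k-1$ endogenous states are necessary when the states must be observed, while one suffices when they may be hidden.

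\section{Conclusion}\label{concl}

Independence of the exogenous states limits how much propagation they can imitate, however many of them there are. With AR(1) shocks the limit is set by a generalised factor analysis. With ARMA shocks it is set by time irreversibility. For generic models with equation disturbances, the two limits first fall below the true number of endogenous states at the same threshold.

These results concern reduced forms and second moments. They do not assert that a minimal representation has plausible microfoundations. Cross-equation restrictions may place a structural model in the null set that Theorem \ref{generic} excludes, although Theorems \ref{first} and \ref{arma} do not rely on genericity. I have also not determined the generic value of $\alpha$ for models without disturbances when $m\ge2$.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
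\item Anderson, B. D. O., \& Vongpanitlerd, S. (1973). \emph{Network Analysis and Synthesis}. Prentice-Hall.
\item Beaudry, P., Collard, F., F\`eve, P., Guay, A., \& Portier, F. (2022). Dynamic identification in VARs. CEPR Discussion Paper 17726.
\item Bhandari, A. (2026). Measuring the arrow of time: Identification, estimation, and inference for directional structure in multivariate time series. arXiv:2608.13431.
\item Chari, V. V., Kehoe, P. J., \& McGrattan, E. R. (2009). New Keynesian models: Not yet useful for policy analysis. \emph{American Economic Journal: Macroeconomics}, 1.
\item Cogley, T., \& Nason, J. M. (1995). Output dynamics in real-business-cycle models. \emph{American Economic Review}, 85.
\item Douglas, R. G. (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. \emph{Proceedings of the American Mathematical Society}, 17.
\item Frisch, R. (1933). Propagation problems and impulse problems in dynamic economics. In \emph{Economic Essays in Honour of Gustav Cassel}. Allen \& Unwin.
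\item Frisch, R. (1934). \emph{Statistical Confluence Analysis by Means of Complete Regression Systems}. Oslo.
\item Griliches, Z. (1967). Distributed lags: A survey. \emph{Econometrica}, 35.
\item Hall-Hoffarth, E. (2022). Causal discovery of macroeconomic state-space models. arXiv:2204.02374.
\item Koci\k{e}cki, A., \& Kolasa, M. (2018). Global identification of linearized DSGE models. \emph{Quantitative Economics}, 9.
\item Komunjer, I., \& Ng, S. (2011). Dynamic identification of dynamic stochastic general equilibrium models. \emph{Econometrica}, 79.
\item Ledermann, W. (1937). On the rank of the reduced correlational matrix in multiple-factor analysis. \emph{Psychometrika}, 2.
\item Lindquist, A., \& Picci, G. (2015). \emph{Linear Stochastic Systems}. Springer.
\item Ning, L., Georgiou, T. T., Tannenbaum, A., \& Boyd, S. P. (2015). Linear models based on noisy data and the Frisch scheme. \emph{SIAM Review}, 57. arXiv:1304.3877.
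\item Nolte, G., Bai, O., Wheaton, L., Mari, Z., Vorbach, S., \& Hallett, M. (2004). Identifying true brain interaction from EEG data using the imaginary part of coherency. \emph{Clinical Neurophysiology}, 115.
\item Pagan, A., \& Robinson, T. (2022). Excess shocks can limit the economic interpretation. \emph{European Economic Review}, 145.
\item Reicher, C. P. (2013). A note on the identification of dynamic economic models with generalized shock processes. Kiel Working Paper 1821.
\item Reiers\o l, O. (1941). Confluence analysis by means of lag moments and other methods of confluence analysis. \emph{Econometrica}, 9.
\item Rudebusch, G. D. (2002). Term structure evidence on interest rate smoothing and monetary policy inertia. \emph{Journal of Monetary Economics}, 49.
\item Sarason, D. (1965). On spectral sets having connected complement. \emph{Acta Scientiarum Mathematicarum}, 26.
\item Shapiro, A. (1982). Rank-reducibility of a symmetric matrix and sampling theory of minimum trace factor analysis. \emph{Psychometrika}, 47.
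\item Tun\c{c}el, L., Vavasis, S. A., \& Xu, J. (2022). Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices. arXiv:2209.05678.
\item Weiss, G. (1975). Time-reversibility of linear stochastic processes. \emph{Journal of Applied Probability}, 12.
\end{list}

\appendix

\section{Proof of Theorem \ref{first}}\label{appA}

\begin{lemma}\label{compress}
Let $T$ be a contraction on a real Hilbert space $\mathcal H$, and let $J:\R^k\to\mathcal H$ satisfy $J^*T^hJ=\Gamma_h'$ for $h\ge0$. Suppose that $T$ is symmetric on a closed invariant subspace $\mathcal Z$ of codimension at most $n$. Then \eqref{lmi} has a solution with $\rank(\Pi-\Psi)\le n$.
\end{lemma}

\begin{proof}
Let $\mathcal H_1$ be the closed span of the ranges of the maps $T^lJ$, $l\ge0$, and put $\mathcal Z_1=\mathcal Z\cap\mathcal H_1$. Both are invariant, and $\mathcal Z_1$ has codimension at most $n$ in $\mathcal H_1$. Work inside $\mathcal H_1$, and let $P$ be the orthogonal projection onto $\mathcal Z_1$. Then $TP$ is self-adjoint.

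The matrix obtained by stacking $G'F'^h$, $0\le h<N$, has a left inverse. Apply this left inverse to the stack of the maps $J^*T^h$. The result is a bounded map $\pi:\mathcal H_1\to\R^N$ with $\pi T^lJ=F'^lH'$ for all $l\ge0$. Checking on the ranges of the $T^lJ$ gives
\[
\pi T=F'\pi,\qquad G'\pi=J^*,\qquad \pi J=H'.
\]
Put $\Pi=\pi\pi^*$ and $\Psi=\pi P\pi^*\succeq0$. Then $\Pi G=\pi J=H'$ and $F'\Pi F=\pi TT^*\pi^*\preceq\Pi$. The matrix $F'\Psi=\pi TP\pi^*$ is symmetric. Finally, $\Pi-\Psi=\pi(I-P)\pi^*$ is positive semidefinite and has rank at most $n$.
\end{proof}

\paragraph{Lower bound.}
Given a first-order representation with $n$ endogenous states, let $\mathcal H$ be the span of the components of $(x_{t-1},z_t)$, with covariance as inner product. Let $T$ advance a variable by one period and take its expectation given the history up to $t$:
\[
T(a'x_{t-1}+b'z_t)=a'(Cx_{t-1}+Dz_t)+b'Ez_t .
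\]
By stationarity this is a well-defined contraction. The span $\mathcal Z$ of the components of $z_t$ has codimension at most $n$. These components are orthogonal eigenvectors of $T$, so $T$ is symmetric on $\mathcal Z$. With $Ja=a'w_t$ we have $J^*T^hJ=\Gamma_h'$, and Lemma \ref{compress} applies.

\paragraph{Construction.}
Let $(\Pi,\Psi)$ solve \eqref{lmi}, and let $r=\rank(\Pi-\Psi)$. Write $\Psi=\pi_1\pi_1'$ and $\Pi-\Psi=\pi_2\pi_2'$, with factors of full column rank, and put $\pi=[\pi_1,\pi_2]$.

Since $F'\Psi=\Psi F$, we have $F'\pi_1=\pi_1E$ for some $E$. This $E$ is symmetric, because $\pi_1E\pi_1'$ is. Rotate the columns of $\pi_1$ so that $E$ is diagonal. Its entries are eigenvalues of $F$, so they lie in $(-1,1)$. Put $\Delta=\diag((I-E^2)^{1/2},I_r)$. Then
\[
(F'\pi_2)(F'\pi_2)'=F'\Pi F-F'\Psi F\preceq\Pi-F'\Psi F=(\pi\Delta)(\pi\Delta)'.
\]
Douglas's lemma gives $F'\pi_2=\pi\Delta K$ with $\|K\|\le1$. Define
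\[
\begin{pmatrix}T_1\\T_2\end{pmatrix}=\Delta K,\qquad T=\begin{pmatrix}E&T_1\\0&T_2\end{pmatrix}.
\]
Then $\pi T=F'\pi$, and $TT'=\diag(E^2,0)+\Delta KK'\Delta\preceq I$.

The matrix $T$ is stable. Indeed, suppose that $Tv=\theta v$ with $|\theta|=1$ and $v=(v_1,v_2)$. As $T$ is a contraction, $T'v=\bar\theta v$. The first block of this equation gives $v_1=0$. Also $F'\pi v=\theta\pi v$, so $\pi_2v_2=\pi v=0$. Hence $v=0$.

Let $s_t=(z_t,\xi_t)$ be the stationary Gaussian VAR(1) with transition matrix $T'$ and innovation covariance $I-T'T$. Its covariance is $I$. The process $G'\pi s_t$ has the law of $w$, because its transposed autocovariance at lag $h$ is
\[
G'\pi T^h\pi'G=G'F'^h\Pi G=G'F'^hH'=\Gamma_h'.
\]

It remains to put this system in the form \eqref{rep}. Its first block is $z_t=Ez_{t-1}+\epsilon_t$, where $\epsilon_t$ has the diagonal covariance $I-E^2$. Regress the innovation of $\xi_t$ on $\epsilon_t$, and write it as $R\epsilon_t+e_t$. Then $e$ is independent of $z$, and is a linear image of at most $r$ independent scalar white noises. Put $x_t=T_2'\xi_t+(T_1'-RE)z_t$. Then
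\[
\xi_t=x_{t-1}+Rz_t+e_t,\qquad x_t=T_2'x_{t-1}+(T_2'R+T_1'-RE)z_t+T_2'e_t .
\]
This is a first-order representation with $r$ endogenous states and at most $N+r$ exogenous states.

\paragraph{Limits.}
For a sequence of systems as in the theorem, form $\mathcal H_j$, $T_j$ and $J_j$ as in the lower bound, and let $P_j$ project onto $\mathcal Z_j$. The $J_j$ are uniformly bounded, since the variances converge. Take the Hilbert space ultraproduct of the $\mathcal H_j$ along a free ultrafilter. The three sequences of operators induce a contraction $T$, a map $J$ and an orthogonal projection $P$. We have $J^*T^hJ=\Gamma_h'$ and $\rank(I-P)\le n$. Also $TP$ is self-adjoint, since each $T_jP_j$ is. Thus the range of $P$ is invariant and $T$ is symmetric on it. Lemma \ref{compress} and the construction give $\nu_1(w)\le n$. \qed

\section{Proof of Theorem \ref{arma}}\label{appB}

In any representation, $u'w_t=u'Bz_t$ for $u\in\ker A'$. The autocovariances of $z$ are diagonal, so $\ker A'$ is reversible. Hence $\alpha\ge k-n$. For the converse we need a decomposition of real spectra. Call a function of $c$ \emph{regular} if it is rational, with real coefficients and no pole in $[-1,1]$.

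\begin{lemma}\label{mix}
Let $R(c)$ be regular, symmetric and positive definite on $[-1,1]$. Then $R(\cos\omega)$ is the spectral density of a constant linear image of finitely many independent scalar ARMA processes.
\end{lemma}

\begin{proof}
Each positive definite matrix is interior to a cone generated by finitely many matrices $bb'$. By compactness, one finite family $b_jb_j'$ serves for all the $R(c)$. The map $\mathcal A\phi=\sum_j\phi_jb_jb_j'$ is onto the symmetric matrices. Let $\mathcal A^-$ be a linear right inverse.

An interior point of the cone has a preimage with strictly positive entries. Using $\mathcal A^-$ locally, and then a partition of unity, we obtain a continuous, strictly positive $\phi^0(c)$ with $\mathcal A\phi^0=R$. Approximate $\phi^0$ uniformly by a polynomial vector $q$, and put $\phi=q+\mathcal A^-(R-\mathcal Aq)$. Then $\phi$ is regular and $\mathcal A\phi=R$. If the approximation is close enough, $\phi$ is strictly positive. By the Fej\'er--Riesz theorem, each $\phi_j(\cos\omega)$ is an ARMA spectral density.
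\end{proof}

Let $f\succ0$ and $r=k-\alpha$. Change coordinates so that $w=(u,v)$, with $v\in\R^r$ and $f_{uu}$ real. Write $c=\cos\omega$ and $s=\sin\omega$. A real rational function of $e^{-i\omega}$ with no pole on the circle equals $g_1(c)+isg_2(c)$, with $g_1$ and $g_2$ regular. So $f_{uu}$ is regular, and
\[
f_{vu}f_{uu}^{-1}=P_1-isP_2,\qquad f_{vv}-f_{vu}f_{uu}^{-1}f_{uv}=S_1+isS_2\succ0,
\]
where $P_1,P_2,S_1,S_2$ are regular, $S_1$ is symmetric and $S_2$ is skew-symmetric.

Put $\tau=(s^2+\varepsilon)^{1/2}$. Since $S_1\pm isS_2\succ0$ and $0\le\tau-|s|\le\sqrt\varepsilon$, a small $\varepsilon>0$ gives $S_1\pm i\tau S_2\succ0$ at every frequency. Define
\[
R_0=\begin{pmatrix}\bigl(1-\frac{s^2}{2\tau^2}\bigr)S_1&\frac12S_2\\[3pt]-\frac12S_2&\frac1{2\tau^2}S_1\end{pmatrix}.
\]
This matrix is regular and symmetric. It is positive definite, because
\[
\diag(I,\tau I)\,R_0\,\diag(I,\tau I)\succeq\frac12\begin{pmatrix}S_1&\tau S_2\\-\tau S_2&S_1\end{pmatrix}\succ0 .
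\]
It also satisfies $[I,-isI]\,R_0\,[I,-isI]^*=S_1+isS_2$. Now put
\[
W=\begin{pmatrix}I&0&0\\P_1-cP_2&I&-cI\\P_2&0&I\end{pmatrix},\qquad R=W\diag(f_{uu},R_0)W'.
\]
As $W$ is invertible, Lemma \ref{mix} applies. It gives a process $(u_t,a_t,b_t)$ with spectral density $R$ that is a constant linear image of independent ARMA processes $z_t$. Since $e^{-i\omega}=c-is$,
\[
\begin{pmatrix}I&0&0\\0&I&e^{-i\omega}I\end{pmatrix}W=\begin{pmatrix}I&0&0\\f_{vu}f_{uu}^{-1}&I&-isI\end{pmatrix}.
\]
Therefore $(u_t,\,a_t+b_{t-1})$ has spectral density $f$. Taking $x_t=b_t$ gives a representation with $r$ endogenous states and $C=0$. \qed

\section{Proof of Theorem \ref{generic}}\label{appC}

Put $g=m+p$ and $\mu_j=j+m+p(p+1)/2$. Parts (a) and (c) rest on a dimension count for reversible subspaces. The count adds one endogenous state at a time, in order to respect the zeros that the model imposes on the covariance of its modes.

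\subsection{Modes}\label{modes}

Discarding a null set, assume that the diagonal entries $\rho_j$ of $E$ and the eigenvalues $\lambda_i$ of $C$ are all distinct and nonzero. Write $C=S^{-1}\diag(\lambda)S$, where $S$ may be complex and has rows $s_i'$. Define
\[
\eta_t=y_t-AC^{-1}x_t-(B-AC^{-1}D)z_t,\qquad \xi_{i,t}=s_i'x_t+s_i'DE(\lambda_iI-E)^{-1}z_t .
\]
Substitution in \eqref{dist} gives
\[
\eta_t=e^y_t-AC^{-1}e^x_t,\qquad \xi_{i,t}=\lambda_i\xi_{i,t-1}+s_i'e^x_t+\beta_i'\epsilon_t,\qquad \beta_i'=\lambda_is_i'D(\lambda_iI-E)^{-1}.
\]
In the coordinates $(\eta,z,\xi)$, the process is thus a VAR(1) with transition matrix $\Lambda=\diag(0_p,\rho,\lambda)$. Its autocovariances, taken without conjugation, are $\Lambda^h\Gamma$. Here $\Gamma_{\eta z}=0$, $\Gamma_{zz}$ is diagonal, and
\begin{equation}\label{cov}
\Gamma_{\xi\eta}=-S\Sigma_x(AC^{-1})',\qquad
\Gamma_{\xi_iz_j}=\frac{\beta_{ij}\Sigma_{jj}}{1-\lambda_i\rho_j},\qquad
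\Gamma_{\xi_i\xi_l}=\frac{s_i'\Sigma_xs_l+\beta_i'\Sigma\beta_l}{1-\lambda_i\lambda_l}.
\end{equation}
For fixed $\lambda,E,\Sigma,\Sigma_x$, these equations can be solved for generic complex left-hand sides. The second determines $\beta$. The third then prescribes $S\Sigma_xS'$. An invertible solution $S$ exists whenever the prescribed matrix is nonsingular, and a real one exists if it is real and positive definite. Finally $\beta$ and $S$ determine $D$, and the first equation determines $A$.

\subsection{Counting Reversible Subspaces}

Split the coordinates into blocks: one of size $p$ for $\eta$, and one of size one for each other mode. Let $\mathcal M$ be the space of symmetric block-diagonal matrices, which are the symmetric matrices commuting with $\Lambda$.

For $0\le j\le n$, let $\Gamma^{(j)}$ be the leading submatrix of $\Gamma$ of size $g+j$. Give $\CC^{g+j}\times\CC^{g+j}$ the symplectic form $((u,q),(v,r))\mapsto u'r-v'q$. A subspace is \emph{Lagrangian} if it is maximal among those on which the form vanishes. Let $\mathcal L_j$ be the variety of direct sums of Lagrangian subspaces, one for each block. It is the product of a Lagrangian Grassmannian and $m+j$ projective lines, so it has dimension $\mu_j$. Define
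\[
K(\ell)=\{u:(u,\Gamma^{(j)}u)\in\ell\},\qquad X_j(d)=\{\ell\in\mathcal L_j:\dim K(\ell)\ge d\}.
\]

If $U$ is reversible, then for $u,v$ in its complexification, written in modal coordinates,
\[
\sum_i\Lambda_{ii}^h\,[\,u_i(\Gamma v)_i-v_i(\Gamma u)_i\,]=0\qquad(h\ge0),
\]
with $0^0=1$. By the Vandermonde determinant, the bracketed terms sum to zero within each block. The projection of $\{(u,\Gamma u):u\in U\otimes\CC\}$ to each block therefore lies in a Lagrangian subspace. Hence
\begin{equation}\label{embed}
U\otimes\CC\subseteq K(\ell)\quad\text{for some }\ell\in\mathcal L_n .
\end{equation}

\begin{lemma}\label{count}
For all values of the last $n$ rows of $\Gamma$ outside a proper algebraic subset, $X_n(d)$ is empty when $d>\max(g,d^*)$. Under the hypotheses of Theorem \ref{generic}(c), $X_n(g)$ is moreover a single point.
\end{lemma}

\begin{proof}
Subtracting $M\in\mathcal M$ from $\Gamma$ amounts to the automorphism $(u,q)\mapsto(u,q-Mu)$ of $\mathcal L_n$. We may therefore take $\Gamma^{(0)}=0$. Put
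\[
\delta(d)=\sum_{i=d+1}^g\max(1,i-m)\quad(0\le d\le g),\qquad\delta(d)=-\infty\quad(d>g).
\]
I claim that, generically, for every $d\ge0$,
\begin{equation}\label{bound}
\dim X_j(d)\le b_j(d):=\max\{\delta(d),\ \mu_j-d(d+1)/2\},
\end{equation}
where a negative bound means that the set is empty. The exceptional sets below are constructible, so it suffices to choose each new row of $\Gamma$ generically, given the earlier rows.

For $j=0$, the space $K(\ell)$ splits over the blocks. Obtaining $a$ dimensions from the $z$ blocks has codimension $a$. Obtaining $b$ dimensions from the $\eta$ block has codimension $b(b+1)/2$, as for symmetric matrices of corank $b$. Minimising over $a+b=d$, $a\le m$, $b\le p$, gives $\dim X_0(d)=\delta(d)$.

Now pass from $j-1$ to $j$, and let $(\gamma',c)$ be the new row. A point of $\mathcal L_j$ is a pair $(\ell,l)$, with $\ell\in\mathcal L_{j-1}$ and $l$ a line in $\CC^2$. Write $K=K(\ell)$, $e=\dim K$, and
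\[
K^+=\{(u,a):(u,\Gamma^{(j-1)}u+a\gamma)\in\ell\}.
\]
Then $K^+$ contains $K\times\{0\}$ with codimension at most one. The space $K(\ell,l)$ consists of those $(u,a)\in K^+$ with $(a,\gamma'u+ca)\in l$.

If $K^+$ contains a vector $(u,1)$, then pairing $(u,\Gamma^{(j-1)}u+\gamma)$ with $(v,\Gamma^{(j-1)}v)$ for $v\in K$ gives $\gamma'K=0$. So if $\gamma'K\ne0$, then $K^+=K\times\{0\}$. In that case $\dim K(\ell,l)$ is $e$ for $l=l_\infty:=\{0\}\times\CC$, and is $e-1$ for every other $l$. If instead $\gamma'K=0$, then $\dim K(\ell,l)\le e+1$, with equality for at most one $l$.

The condition $\gamma'K(\ell)=0$ imposes $e$ independent linear equations on $\gamma$. For generic $\gamma$, it therefore lowers the dimension of the stratum $\{\ell:\dim K(\ell)=e\}$ by at least $e$. The case $d=0$ of \eqref{bound} is trivial. For $d\ge1$, the set $X_j(d)$ is covered by four pieces:
\begin{center}
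\begin{tabular}{lll}
&Conditions&Dimension at most\\\hline
(i)&$e\ge d$, $l=l_\infty$&$b_{j-1}(d)$\\
(ii)&$e\ge d+1$&$b_{j-1}(d+1)+1$\\
(iii)&$e\ge d$, $\gamma'K=0$&$b_{j-1}(d)-d+1$\\
(iv)&$e=d-1$, $\gamma'K=0$, $l$ determined by $\ell$&$b_{j-1}(d-1)-(d-1)$
\end{tabular}
\end{center}
The first three bounds are at most $b_j(d)$, since $\delta(d+1)+1\le\delta(d)$. The fourth equals
\begin{equation}\label{four}
\max\{\delta(d-1)-(d-1),\ \mu_j-d(d+1)/2\}.
\end{equation}
Consider its first term. For $d=1$ it is $\mu_0\le\mu_j-1$. For $2\le d\le g$ it is at most $\delta(d)$, because $\max(1,d-m)\le d-1$. For $d>g$ it is negative, so a nonempty piece must obey the second term. This proves \eqref{bound}, and with it the first assertion.

The hypotheses of part (c) say that $m\ge2$ and $\mu_n<g(g+1)/2$. As $n\ge1$, they imply $g\ge3$. The set $X_0(g)$ is a point. Suppose that $X_{j-1}(g)$ is a point, and take $d=g$ in the table. Piece (i) is a point. Piece (ii) is empty by \eqref{bound}, and piece (iii) is empty for generic $\gamma$. Piece (iv) is empty by \eqref{four}, since $\delta(g-1)=\max(1,p)<g-1$. So $X_j(g)$ is a point.
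\end{proof}

\subsection{Parts (a) and (c)}

Fix $B,E,\Sigma,\Sigma_x,\Sigma_y$. Let $(S,\lambda,A,D)$ range over the complex values for which the $\lambda_i$ are distinct and the formulas in Section \ref{modes} are defined. This is an irreducible variety, and \eqref{cov} maps it onto a dense set. The conclusions of Lemma \ref{count} therefore fail only inside a proper subvariety.

These conclusions are unchanged by rescaling or permuting the $\xi_i$, so they depend only on $(C,A,D)$. All fibres of $(S,\lambda)\mapsto C$ have the same dimension. Hence the exceptional $(C,A,D)$ lie in a proper algebraic subset, whose real points form a null set. By Fubini's theorem, the conclusions hold for almost every model.

For such a model, \eqref{embed} gives $\alpha\le\max(g,d^*)$. Theorem \ref{arma} gives $\nu_\infty\ge k-\max(g,d^*)=\min(n,k-d^*)$, which is part (a).

For part (c), let $U_0$ be the space of coefficient vectors of the combinations of $\eta$ and $z$. The single point $\ell^*$ of $X_n(g)$ is the graph of $\Gamma^{(0)}$ together with $n$ copies of $l_\infty$, and $K(\ell^*)=U_0\otimes\CC$. By \eqref{embed}, $U_0$ is the only reversible subspace of dimension at least $g$. If a representation has $n$ endogenous states and loading matrix $\tilde A$, then $\ker\tilde A'$ is such a subspace. So the column space of $\tilde A$ is $U_0^\perp$.

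Suppose further that this representation is first-order, with transition matrix $\tilde C$. Take $\pi$ and $\Psi$ from the proof of Lemma \ref{compress}, using the triple $(I,F,\Gamma_0)$ of the VAR. Then $\pi\pi^*=\Gamma_0^{-1}$, so $\pi$ is onto. In modal coordinates $\Psi\in\mathcal M$, so $\ell=\{(\Psi q,q):q\in\CC^k\}$ belongs to $\mathcal L_n$. Also $K(\ell)=\Gamma^{-1}\ker(\Gamma^{-1}-\Psi)$ has dimension at least $g$. Thus $\ell=\ell^*$, and the $\xi$ rows of $\Psi$ vanish. It follows that $\pi\mathcal Z_1$, which is the range of $\Psi$, lies in $U_0$.

The action of $F'$ on $\R^k/U_0$ is therefore a quotient of the action of $T$ on $\mathcal H_1/\mathcal Z_1$. The latter embeds in the action of $T$ on $\mathcal H/\mathcal Z$, which is a quotient of the action of $\tilde C'$ on $\R^n$. So the $n$ distinct numbers $\lambda_i$ are eigenvalues of $\tilde C$, and $\tilde C$ is similar to $C$.

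\subsection{Part (b)}

If $d^*\le g$, the claim is $\nu_1\le n$, which always holds. So let $d=d^*>g$. Since $\mu_0\le g(g+1)/2$, we have
\[
n\ge\frac{d(d+1)}2-\frac{g(g+1)}2\ge d .
\]
All matrices in the rest of the proof are real.

Choose a generic $k\times d$ matrix $V$. The map $M\mapsto V'MV$ from $\mathcal M$ to the symmetric $d\times d$ matrices is onto. Indeed, the first $p$ rows of $V$ contribute $p(p+1)/2$ dimensions to the image. Since the matrices $vv'$ span the target, each further generic row adds one dimension until the target is filled. It is filled because $\mu_n\ge d(d+1)/2$.

The last $n$ rows of $V$ have rank $d$, so the first $g$ coordinate vectors are independent modulo the range of $V$. Choose an inner product on the quotient that makes them orthonormal. This gives $Q\succeq0$ of rank $k-d$, with $QV=0$ and leading block $I_g$.

The positive semidefinite matrices of rank $k-d$ form a manifold, whose tangent space at $Q$ is $\{Y=Y':V'YV=0\}$. So the map $(M,\tilde Q)\mapsto M-\tilde Q$, defined on the product of $\mathcal M$ and this manifold, is a submersion at $(\kappa I,Q)$ for every $\kappa$. Every symmetric $\Gamma$ near $\Gamma^\circ=\kappa I-Q$ can therefore be written as
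\begin{equation}\label{split}
\Gamma=M-\tilde Q,\qquad M\in\mathcal M,\qquad\tilde Q\succeq0,\qquad\rank\tilde Q=k-d .
\end{equation}
This property does not depend on $\Gamma_{\eta\eta}$, since changes in that block can be absorbed in $M$.

Fix distinct nonzero $\lambda_i,\rho_j\in(-1,1)$. Take $\Sigma=(\kappa-1)(I-E^2)$, $\Sigma_x=I$, $\Sigma_y=I$ and $B=0$, and solve \eqref{cov} with the entries of $\Gamma^\circ$ on the left. The prescribed value of $SS'$ is $\kappa\diag(1-\lambda_i^2)+O(1)$, which is positive definite for large $\kappa$. We obtain a real model whose modal covariance agrees with $\Gamma^\circ$ outside the $\eta\eta$ block.

Nearby models have real modes that can be chosen continuously, so they all satisfy \eqref{split}. For each of them $M\succeq\Gamma\succ0$. Then $\Psi=M^{-1}$ commutes with $\Lambda$ and satisfies $0\preceq\Psi\preceq\Gamma^{-1}$. The difference $\Gamma^{-1}-\Psi=\Gamma^{-1}\tilde QM^{-1}$ has rank $k-d$. Corollary \ref{var} gives $\nu_1\le k-d$ on this open set. \qed

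\end{document}
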